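# On the Integrality Gaps of Small Linear Relaxations of Mixed Integer Programs with One Integer Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a mixed integer program with one integer variable and any number of constraints can be approximated by a linear relaxation. The relaxation may use additional variables, but it is chosen before the nonnegative cost vector to be minimized. If the integer variable takes $N$ values, enumerating them gives an exact formulation. For all fixed $0<\delta<1$ and $g\ge 1$, and every large power of two $N$, we construct a program of encoding length polylogarithmic in $N$ for which every linear relaxation with at most $N^{1-\delta}$ inequalities has integrality gap greater than $N^g$. We also derive an analogous bound for programs with two integer variables and relaxations that keep one.

## 1 Introduction

We study the mixed integer set

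$$
\begin{array}{rcl}
x&=&f+Gs\\
As&=&b\\
x&\in&\mathbb Z^p\\
s&\in&\mathbb R^d_+
\end{array}\tag{1}
$$

where the data are rational and $p$ is small. Let $P=\{s\ge 0: As=b\}$, and let $P_I$ be the convex hull of the points $s\in P$ for which $f+Gs$ is integral.

When $p=2$ and the constraints $As=b$ are absent, (1) is the two-row model of Andersen, Louveaux, Weismantel and Wolsey [1]. Cornuéjols and Margot [9] determined exactly which splits, triangles and quadrilaterals give its facets. Basu, Hildebrand and Köppe [4] proved that there are only polynomially many facets. Basu, Bonami, Cornuéjols and Margot [3] proved that triangle inequalities alone approximate $P_I$ within a factor of 2.

The two-row model is studied as a relaxation of programs with more constraints, so it is natural to ask what survives when these constraints are put back. For fixed $p$, optimization over (1) remains polynomial (Lenstra [18]). Does $P_I$ still have a small description, at least an approximate one? We show that it does not, even for $p=1$, where split inequalities [8] are the only ones needed.

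### 1.1 Small relaxations

A polyhedron has *size* at most $r$ if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. No restriction is placed on the coefficients. A *relaxation* of $P_I$ is a convex set $R\supseteq P_I$, and it is *linear* if $R$ is a polyhedron. Its *integrality gap* is the infimum of the numbers $\rho\ge1$ such that

$$\min_{s\in P_I}cs\ \le\ \rho\,\inf_{s\in R}cs\qquad\text{for all }c\ge0,$$

or $+\infty$ if there is no such number. This is the measure of Goemans [11] that was used in [3].

Suppose that $p=1$, that $P$ is bounded, and that $x$ takes $N$ integer values on $P$. The disjunctive formulation of Balas [2] shows that $P_I$ has size at most $N(d+1)$. The number $N$ can be exponential in the encoding length, so this looks wasteful. Indeed, the optimal cost for a given value of $x$ is convex in $x$. One can therefore optimize over $P_I$ by solving the linear program over $P$ and then fixing $x$ to each of the two neighboring integers.

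Several results give smaller descriptions. Hildebrand, Oertel and Weismantel [15] showed that $P_I$ has polynomially many vertices when both $p$ and the number of constraints are fixed. They also gave an example with $p=1$ and exponentially many facets, and noted that it might have a small extended formulation. Bhardwaj and Narayanan [5] gave an extended formulation of linear size for the split closure of the two-row model.

The closest result is due to Cevallos, Weltge and Zenklusen [7]. For every $0<\varepsilon\le1$ they construct a linear relaxation of size $d(1+p/\varepsilon)^{O(p)}$. Its error, for any objective, is at most $\varepsilon$ times the range of that objective over $P_I$. For maximization over down-closed sets, this is an approximation within a factor $1+\varepsilon$ whose size does not depend on $N$.

### 1.2 Lower bounds

For minimization, the situation is the opposite. Our main result says that, in the worst case, one must pay for almost the full enumeration before obtaining even a very poor approximation.

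**Theorem 1.1.** *Let $0<\delta<1$ and let $g$ be a positive integer. There is a constant $K$ such that the following holds for every sufficiently large integer $L$, with $N=2^L$. There are a system (1) with $p=1$ and a finite family $\Gamma$ of nonnegative cost vectors such that*

*i) the system and each vector of $\Gamma$ have encoding length at most $L^K$, the entries of $A$ and $b$ are in $\{0,\pm1\}$, $P\subseteq[0,1]^d$, and $0\le x\le N-1$ on $P$;*

*ii) all $0,1$ points of $P$ belong to $P_I$, and $cs\ge1$ is a split inequality valid for $P_I$ for every $c\in\Gamma$;*

*iii) every polyhedron of size at most $N^{1-\delta}$ that contains the $0,1$ points of $P$ also contains a point $s$ with $cs<N^{-g}$ for some $c\in\Gamma$.*

*In particular, every linear relaxation of $P_I$ of size at most $N^{1-\delta}$ has integrality gap greater than $N^g$.*

The exponent $1-\delta$ is essentially best possible, since size $N(\log N)^{O(1)}$ suffices for gap 1. Taking $\delta=1/2$ and $g=1$ gives a statement in terms of the input alone.

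**Corollary 1.2.** *There are a constant $c_0>0$ and systems (1) with $p=1$ and arbitrarily large encoding length $\ell$ for which every linear relaxation of size at most $2^{\ell^{c_0}}$ has integrality gap greater than $2^{\ell^{c_0}}$.*

The same loss occurs when two integer variables are replaced by one. A *relaxation with one integer variable and size $r$* is a relaxation of the form

$$R=\operatorname{conv}\{\pi(y):\ y\in W,\ \xi(y)\in\mathbb Z\},$$

where $W$ is a polyhedron defined by $r$ inequalities and any number of equations, $\pi$ is an affine map, and $\xi$ is a real affine function. The range of $\xi$ is not restricted.

**Theorem 1.3.** *The system of Theorem 1.1 can be chosen so that the following holds for the system with $p=2$ formed by two independent copies of it. Every relaxation with one integer variable and size at most $N^{1-\delta}/4$ has integrality gap at least $N^g/2$.*

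These results concern relaxations that are fixed before the cost is known. They say nothing against generating cuts for a given cost, and they do not cover semidefinite relaxations. We have not tried to optimize $K$, which is large.

Exponential lower bounds on the size of exact formulations of a polynomially solvable problem go back to Rothvoss [21]. Lower bounds for approximate formulations of NP-hard problems appear in [6, 17]. Hrubeš [16] studied the effect of subtracting a very small constant on the nonnegative rank of a matrix, which is the regime of Theorem 1.1.

Our proof uses two ideas from complexity theory. The first is due to Göös et al. [12], who forced large coefficients in Sherali–Adams proofs by repeatedly hiding one path among many and then merging the paths. The second is the decomposition of rectangles into parts that behave like conjunctions [10, 13, 14, 17], together with its connection to sunflowers [19]. We prove the versions that we need. The new ingredient is a network that compares the integer variable with the location of a split. It ensures that a term with a large coefficient can serve only few splits.

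Section 2 contains four general lemmas. Section 3 constructs the programs and reduces Theorem 1.1 to a bound on a nonnegative rank. This bound is proved in Sections 4 and 5. Section 6 proves Theorem 1.3.

## 2 Preliminaries

We write $[w]=\{1,\dots,w\}$, and logarithms are in base 2. The *density* of a subset of a finite set is its measure under the uniform distribution. The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that sum to it. The first lemma goes back to Yannakakis [23].

**Lemma 2.1.** *Let $R$ be a nonempty polyhedron of size at most $r$. The matrix of slacks of finitely many inequalities valid for $R$ at finitely many points of $R$ has nonnegative rank at most $r+1$.*

*Proof.* Let $R$ be the image of a polyhedron $W$ defined by $r$ inequalities, and choose a preimage of each point. By Farkas' lemma, the slack of each valid inequality equals, on $W$, a nonnegative combination of the $r$ slacks of $W$ and the constant 1. $\square$

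The next lemma uses quadratically spaced nodes, as in [22].

**Lemma 2.2.** *Let $L$ and $D$ be positive integers, and let $\tau_j=1+16Lj^2$ for $j\in[2D]$. There are nonzero reals $\ell_1,\dots,\ell_{2D}$ with $\eta:=\sum_j|\ell_j|\le 1/(4L)$ such that $\phi(1)=\sum_j\ell_j\phi(\tau_j)$ for every polynomial $\phi$ of degree at most $2D$ with $\phi(0)=0$.*

*Proof.* Lagrange interpolation of $\phi(t)/t$ gives the identity with

$$\ell_j=\frac1{\tau_j}\prod_{i\in[2D]\setminus\{j\}}\frac{i^2}{i^2-j^2}.$$

The product has absolute value $2((2D)!)^2/((2D-j)!\,(2D+j)!)\le2$. Hence $\eta\le\sum_j 1/(8Lj^2)\le1/(4L)$. $\square$

Let $E$ be a set of $n$ elements, let $J\subseteq E$, and let $q$ be a positive integer. A random vector $\beta\in[q]^J$ is *$\kappa$-spread* if $\Pr[\beta_S=\omega]\le\kappa^{-|S|}$ for all $S\subseteq J$ and $\omega\in[q]^S$.

**Lemma 2.3.** *For every random vector $\beta\in[q]^J$ and every $\kappa>1$, there are $I\subseteq J$ and $\omega\in[q]^I$ such that $\Pr[\beta_I=\omega]\ge\kappa^{-|I|}$ and, conditionally on $\beta_I=\omega$, the vector $\beta_{J\setminus I}$ is $\kappa$-spread.*

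*Proof.* Choose a maximal $I$ for which some $\omega$ satisfies the inequality. The empty set qualifies. A violation of the second property would give a larger such set. $\square$

A *table* is a map $\alpha:E\times[q]\to\{0,1\}$. For $\beta\in[q]^J$, let $\alpha\circ\beta\in\{0,1\}^J$ be the vector with entries $\alpha(e,\beta_e)$.

**Lemma 2.4.** *Let $\alpha$ be uniform in a set of tables of density at least $2^{-3n}$. Let $\beta\in[q]^J$ be $\kappa$-spread and independent of $\alpha$. Suppose that $\sigma:=(3n^3/\kappa)^{1/2}\le1/7$. Then*

$$\Pr[\alpha\circ\beta=z]=2^{-|J|}\Big(1+\sum_{j\ge1}h_j(z)\Big)\qquad\text{for all }z\in\{0,1\}^J,$$

*where $h_j$ is a polynomial of degree at most $j$ and $|h_j(z)|\le2\sigma^j$. In particular, the factor in parentheses lies between $2/3$ and $4/3$.*

*Proof.* Put $\chi_S(z)=\prod_{e\in S}(1-2z_e)$ and $a_S=\mathbb E\,\chi_S(\alpha\circ\beta)$. Fourier inversion gives the formula with $h_j=\sum_{|S|=j}a_S\chi_S$. Fix $S$ and consider the following function on all tables:

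$$\phi(\alpha)=\sum_{\omega\in[q]^S}\Pr[\beta_S=\omega]\prod_{e\in S}\big(1-2\alpha(e,\omega_e)\big).$$

We take norms under the uniform distribution on all tables. The products are orthonormal, so $\|\phi\|_2^2\le\kappa^{-|S|}$. Bonami's inequality [20, Theorem 9.21] states that a polynomial of degree at most $j$ on a discrete cube satisfies $\|\phi\|_u\le(u-1)^{j/2}\|\phi\|_2$ for $u\ge2$. The number $a_S$ is the average of $\phi$ over a set of density at least $2^{-3n}$. With $u=3n+1$, Hölder's inequality gives

$$|a_S|\le2^{3n/u}\|\phi\|_u\le2(3n/\kappa)^{|S|/2}.$$

There are at most $n^j$ sets of cardinality $j$, so $|h_j|\le2\sigma^j$. Finally, $2\sigma/(1-\sigma)\le1/3$. $\square$

## 3 The programs

Fix $\delta$ and $g$, and assume from now on that $L$ is sufficiently large. Put $N=2^L$, $\gamma=N^{-g}$, and

$$D=\Big\lceil\frac{\delta L}{200\log L}\Big\rceil,\qquad m=\Big\lceil\frac{(g+3)L}{\log L}\Big\rceil,\qquad T=65LD^2,\qquad w=2DT,$$

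$$Q=w^{m+1},\qquad q=L^{\lceil1600(5g+16)/\delta\rceil},\qquad\theta=q^{-D/8}.$$

The nodes $\tau_j$ of Lemma 2.2 are at most $T$. A *level* is an integer $k\in\{0,\dots,N-1\}$, and $k_0,\dots,k_{L-1}$ denote its binary digits.

### 3.1 A network

We define a directed graph with arc set $E$ and arc capacities $u_e$. The supplies and demands of its nodes depend on two levels $k$ and $x$. The graph and the capacities do not.

A *crossbar* has $w$ input nodes, $w$ output nodes, and grid nodes $(a,a')\in[w]^2$. *Row* $a$ is a directed path from input $a$ through $(a,1),\dots,(a,w)$. *Column* $a'$ is a directed path through $(1,a'),\dots,(w,a')$ to output $a'$.

In an *ordinary* crossbar of capacity $u$, every arc has capacity $u$. In a *merging* crossbar of capacity $u$, the row arcs have capacity $u$, and the column arc leaving $(a,a')$ has capacity $au$. The arcs entering the outputs of a merging crossbar thus have capacity $wu$.

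The network has three parts.

**Stages.** For $i\in[m]$, *stage* $i$ consists of a merging crossbar of capacity $w^{i-1}$ followed by $4D$ ordinary crossbars of capacity $w^i$. All the crossbars of stages $1,\dots,m$ are placed in series, the outputs of each being the inputs of the next. Input 1 of the first crossbar has supply 1.

**Tails.** From each of the $w$ outputs of the last crossbar, a directed path with arcs of capacity $w^m$ runs through $L$ new nodes, in *positions* $0,\dots,L-1$. The node in position $i$ has demand $w^mx_i(1-k_i)$.

**Comparators.** For $j=0,\dots,L-1$, *comparator* $j$ is a separate directed path with arcs of capacity $2^jQ$ and nodes in positions $j,\dots,L-1$. The node in position $j$ has supply $2^jQk_j(1-x_j)$. The node in position $i>j$ has demand $2^jQx_i(1-k_i)$.

All other supplies and demands are zero. A vector $z\in\{0,1\}^E$ specifies which arcs are saturated, the others being empty. Flow conservation is not required. The *excess* of a node $v$ is

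$$\mathrm{ex}_v(z;k,x)=\text{supply}(v)-\text{demand}(v)+\sum_{e\text{ enters }v}u_ez_e-\sum_{e\text{ leaves }v}u_ez_e .$$

For fixed $k$, it is an affine function of $z$ and of the digits of $x$. In the sum over all nodes, the arc terms cancel, and

$$\sum_v\mathrm{ex}_v=1+Q\sum_i\Big(2^ik_i(1-x_i)-x_i(1-k_i)-(2^i-1)x_i(1-k_i)\Big)=1+Q(k-x).\tag{2}$$

This is an identity of affine functions. It remains true for real $z_e$ and $x_i$, with $x=\sum_i2^ix_i$. Let

$$V(z;k,x)=\sum_v\max\{\mathrm{ex}_v(z;k,x),0\}.$$

Let $n=|E|=2w^2m(4D+1)+wL+\binom L2$. Since $D$ and $m$ are $o(L)$, we have $w\le L^4$ and $L^2\le n\le L^{10}$. It follows that $Q\le N^{4g+12}L^8$ and $n^{6D}\le N^{0.3\delta}L^{60}$. Also $\log(1/\theta)=O(L)$. For large $L$ we therefore have

$$n^{6D}\le N^{\delta/2},\qquad(n+2)NQ\le N^{4g+14},\qquad L^{-m}\le N^{-g-3},\tag{3}$$

$$2^{2-n}\le\theta\le N^{-5g-16},\qquad q\ge81n^{12}.\tag{4}$$

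### 3.2 The polytope and the costs

A *site* is either an arc or a position $i\in\{0,\dots,L-1\}$. The *alphabet* of an arc is $[q]$, and that of a position is $\{0,1\}$. The sites of a node $v$ are its incident arcs, together with its position if it has one. Each node has between one and four sites. Let $\Omega_v$ be the product of their alphabets.

There is a nonnegative variable $s_{e,a}$ for every site $e$ and every letter $a$ of its alphabet. There is also a nonnegative variable $s_{v,\omega}$ for every node $v$ and every $\omega\in\Omega_v$. The system is

$$
\begin{array}{rcll}
x&=&\displaystyle\sum_{i=0}^{L-1}2^is_{i,1},\qquad x\in\mathbb Z,\\
\displaystyle\sum_as_{e,a}&=&1&\text{for every site }e,\\
\displaystyle\sum_{\omega\in\Omega_v:\ \omega_e=a}s_{v,\omega}&=&s_{e,a}&\text{for every node }v,\text{ site }e\text{ of }v\text{ and letter }a.
\end{array}\tag{5}
$$

The $0,1$ points of $P$ correspond to the choices of one letter for each site. Such a choice is a pair $(x,\beta)$, where $x$ is a level and $\beta\in[q]^E$. All these points belong to $P_I$.

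We define one cost vector for each pair $(k,\alpha)$, where $k$ is a level and $\alpha$ is a table. For $\omega\in\Omega_v$, let $\mathrm{ex}_{v,\omega}$ be the excess of $v$ when $z_e=\alpha(e,\omega_e)$ on its arcs and $x_i=\omega_i$ for its position. Write $\mathrm{ex}^+_{v,\omega}$ and $\mathrm{ex}^-_{v,\omega}$ for the positive and negative parts of this number.

Give $s_{v,\omega}$ the cost $(1-1/Q)\,\mathrm{ex}^+_{v,\omega}+(1/Q)\,\mathrm{ex}^-_{v,\omega}$. Add $1/Q$ to the costs of all variables $s_{v_0,\omega}$ of one fixed node $v_0$. The variables $s_{e,a}$ have cost zero. Let $\Gamma$ be the resulting family of nonnegative vectors.

**Lemma 3.1.** *Let $c$ be the cost vector of $(k,\alpha)$. Then $cs\ge1$ for every $s\in P$ with $x\le k$ or $x\ge k+1$. The cost of the point $(x,\beta)$ is $V(\alpha\circ\beta;k,x)+x-k$.*

*Proof.* For $s\in P$, put $U^\pm=\sum_{v,\omega}\mathrm{ex}^\pm_{v,\omega}s_{v,\omega}$. Since the excess is affine, (5) shows that $\sum_\omega\mathrm{ex}_{v,\omega}s_{v,\omega}$ is the excess of $v$ at $z_e=\sum_a\alpha(e,a)s_{e,a}$ and $x_i=s_{i,1}$. By (2), $U^+-U^-=1+Q(k-x)$. Therefore

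$$cs=U^+-\frac{U^+-U^-}{Q}+\frac1Q=U^++x-k.$$

If $x\ge k+1$, this is at least 1. If $x\le k$, then $U^+\ge1+Q(k-x)\ge1+k-x$, with the same conclusion. At the point $(x,\beta)$ we have $U^+=V(\alpha\circ\beta;k,x)$. $\square$

The numbers $n$ and $q$ are polynomial in $L$, and all coefficients have $O(L)$ bits. This proves parts i) and ii) of Theorem 1.1.

Let $M$ be the matrix with rows $(k,\alpha)$, columns $(x,\beta)$, and entries

$$M\big((k,\alpha),(x,\beta)\big)=V(\alpha\circ\beta;k,x)+x-k-\gamma.\tag{6}$$

These are the slacks of the inequalities $cs\ge\gamma$ at the $0,1$ points of $P$. The total supply and each capacity are at most $NQ$. Hence, by (3),

$$0\le M\le(n+2)NQ\le N^{4g+14}.\tag{7}$$

By Lemma 2.1, part iii) of Theorem 1.1 follows from the next result.

**Theorem 3.2.** *The nonnegative rank of $M$ is greater than $2N^{1-\delta}$.*

The plan of the proof is as follows. When $x=k$, all demands vanish, and the unit supply must produce an excess somewhere. We show that any factorization must then give a large weight to terms that do not detect where the flow stops. If many levels share such a term, it also covers an entry with $x>k$ at which all the flow is absorbed. That entry of $M$ is less than $N$, which is too small for the weight of the term.

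## 4 Random flows

### 4.1 The distributions

Given $i\in[m]$ and *multiplicities* $t_1,\dots,t_i\in[T]$, we construct a random vector $z\in\{0,1\}^E$. Initially $z=0$, and input 1 of the first crossbar is the only *active* node. We process the crossbars of stages $1,\dots,i$ in order, using independent random choices.

- In the merging crossbar of stage $j$, choose a column $a_0$ uniformly. Add to it a uniform set of $t_j-1$ other columns, to obtain a set $S$. Saturate all arcs of the columns in $S$. For each active input $a$, saturate row $a$ up to the node $(a,a_0)$. The outputs in $S$ become active.
- In an ordinary crossbar, choose a uniform permutation $\pi$ of $[w]$. For each active input $a$, saturate the route that follows row $a$ to $(a,\pi(a))$ and then column $\pi(a)$ to its output. This output becomes active.

Tails and comparators are regarded as coming after all the crossbars.

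**Lemma 4.1.** *Fix the multiplicities, and let $H$ be an ordinary crossbar in a stage $j\le i$.*

*i) $V(z;k,k)=t_iw^i$ for every level $k$.*

*ii) The active outputs of $H$ form a uniform set of cardinality $t_j$, independent of all choices made before $H$. Consequently, the part of $z$ before $H$ is independent of the saturated arcs and active nodes after $H$.*

*iii) Each arc after $H$ is saturated with probability at most $1/(2D)$. Each output of stage $i$ is active with probability at most $1/(2D)$.*

*Proof.* i) The routes in an ordinary crossbar are arc-disjoint, and flow is conserved at its grid nodes. In a merging crossbar of capacity $u$, a saturated column contributes $-u$ to the excess of each of its grid nodes. A row contributes $u$ at the node where its flow stops, and this node lies on a saturated column. Flow is conserved at all inputs and outputs, except at the $t_i$ active outputs of stage $i$, which have excess $w^i$. When $x=k$, the tails and comparators have no supply or demand.

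ii) The image of any set of cardinality $t_j$ under a uniform permutation is uniform. What happens after $H$ depends only on this image and on later choices.

iii) A row arc is saturated only if its input is active, and a column arc only if its output is active. The active sets in question are uniform and have at most $T$ elements, and $T/w=1/(2D)$. $\square$

We use the numbers $\tau_j$, $\ell_j$ and $\eta$ of Lemma 2.2. A *random multiplicity* takes the value $\tau_j$ with probability $|\ell_j|/\eta$. Let $\mu_{i,t}$ be the distribution of $z$ when $t_1,\dots,t_{i-1}$ are independent random multiplicities and $t_i=t$. Let $\bar\mu_i$ be its distribution when $t_i$ is also an independent random multiplicity. We write $\mu(F)$ for the integral of a function $F$ under $\mu$. Define

$$\nu_i=\mu_{i,1}-\sum_{j=1}^{2D}\ell_j\,\mu_{i,\tau_j},\qquad\Phi=\sum_{i=1}^mL^{1-i}\nu_i,\qquad\Psi=\sum_{i=1}^mL^{1-i}(\mu_{i,1}+\eta\bar\mu_i).$$

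Lemma 2.2 with $\phi(t)=tw^i$ shows that $\nu_i(V(\cdot\,;k,k))=0$. Also $\nu_i(1)\ge1-\eta$. Hence

$$\Phi\big(V(\cdot\,;k,k)\big)=0,\qquad\Phi(1)\ge\tfrac12,\qquad|\Phi(F)|\le\Psi(|F|),\qquad\Psi(1)\le2.\tag{8}$$

### 4.2 Conjunctions

An arc is *late for stage $i$* if it lies in one of the last $2D$ crossbars of stage $i$, in a later stage, in a tail, or in a comparator.

**Lemma 4.2.** *Let $F$ be a product of at most $2D$ variables $z_e$, at least one of which belongs to an arc that is late for stage $i$. Then $\nu_i(F)=0$.*

*Proof.* If $F$ involves an arc after stage $i$, then $\mu_{i,t}(F)=0$ for all $t$. Otherwise, one of the first $2D$ ordinary crossbars of stage $i$, say $H$, contains no arc of $F$. Write $F=F_1F_2$, where $F_1$ involves the arcs before $H$ and $F_2$ those after $H$. The product $F_2$ is not empty. Lemma 4.1 ii) gives $\mu_{i,t}(F)=\mu_{i,t}(F_1)\,\mu_{i,t}(F_2)$.

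To compute $\mu_{i,t}(F_1)$, condition on the earlier stages, and on the column $a_0$ and the permutations of stage $i$. The distribution of these data does not depend on $t$. Each variable of $F_1$ is now either a constant or the indicator that a particular column belongs to $S$. The conditional expectation is thus either zero or $\binom{t-1}{j}/\binom{w-1}{j}$ for some $j\le\deg F_1$. So $\mu_{i,t}(F_1)$ is a polynomial in $t$ of degree at most $\deg F_1$.

To compute $\mu_{i,t}(F_2)$, condition on the permutations after $H$. Each variable of $F_2$ is either zero or the indicator that a particular output of $H$ is active. The conditional expectation is thus either zero or $\binom tj/\binom wj$ with $1\le j\le\deg F_2$. So $\mu_{i,t}(F_2)$ is a polynomial of degree at most $\deg F_2$ that vanishes at $t=0$.

Lemma 2.2, applied to the product of the two polynomials, proves the claim. $\square$

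For $I\subseteq E$ with $|I|\le D$ and $\zeta\in\{0,1\}^I$, the *conjunction* $C=C_{I,\zeta}$ is the indicator function of $z_I=\zeta$. It *sees stage $i$* if $\zeta_e=1$ for some $e\in I$ that is late for stage $i$. A conjunction that sees a stage sees all earlier stages. A conjunction $C$ is *open* if it does not see stage $m$ and $\bar\mu_m(C)>0$.

**Lemma 4.3.** *If $i<m$ and the conjunction $C$ does not see stage $i$, then $\bar\mu_i(C)\le2\mu_{i+1,1}(C)$.*

*Proof.* One of the last $2D$ crossbars of stage $i$, say $H$, contains no arc of $I$. Write $C=C_1C_2$, according to the arcs before and after $H$. All arcs after $H$ are late for stage $i$, so $C_2$ only requires at most $D$ given arcs to be empty.

Fix $t_1,\dots,t_i$. The probability of $C_1$ is the same whether we stop after stage $i$ or continue through stage $i+1$. In the latter case, Lemma 4.1 ii) and iii) show that $C_2$ is independent of $C_1$ and has probability at least $1/2$. Averaging over the multiplicities gives $\mu_{i+1,1}(C)\ge\frac12\bar\mu_i(C_1)\ge\frac12\bar\mu_i(C)$. $\square$

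**Lemma 4.4.** *Let $C=C_{I,\zeta}$ be open. Let $k<x$ be levels such that $k_j=x_j$ whenever comparator $j$ contains an arc of $I$. Then there is a vector $z$ with $C(z)=1$ and $V(z;k,x)=0$.*

*Proof.* Let $i^*$ be the highest position in which $k$ and $x$ differ, so that $x_{i^*}(1-k_{i^*})=1$. Draw $z$ from $\bar\mu_m$ and extend it in two ways. From every active output of stage $m$, saturate the tail up to position $i^*$. For every $j$ with $k_j(1-x_j)=1$, saturate comparator $j$ up to position $i^*$. This is possible because every such $j$ is less than $i^*$.

Each of these flows ends at a node whose demand equals the incoming flow. By the proof of Lemma 4.1 i), no node now has positive excess. It remains to show that $C(z)=1$ with positive probability.

Choose $H$ and write $C=C_1C_2$ as in the proof of Lemma 4.3, with $i=m$. Since $\bar\mu_m(C)>0$, we can fix multiplicities for which $C_1$ has positive probability. The comparators that meet $I$ remain empty, by the assumption on $k$ and $x$. Every other arc after $H$ that belongs to $I$ is saturated with probability at most $1/(2D)$. Hence $C_2$ has probability at least $1/2$, and it is independent of $C_1$. $\square$

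## 5 Rectangles

For a set $B$ of pairs $(\alpha,\beta)$, where $\alpha$ is a table and $\beta\in[q]^E$, define

$$F_B(z)=\Pr\big[(\alpha,\beta)\in B\ \big|\ \alpha\circ\beta=z\big],$$

with $(\alpha,\beta)$ uniform among all pairs. Under this conditioning, $\beta$ is uniform, and for given $\beta$ the table $\alpha$ is uniform in a set of density $2^{-n}$. A *rectangle* is a product set.

### 5.1 Pieces

Let $C=C_{I,\zeta}$ be a conjunction and let $\omega\in[q]^I$. A nonempty rectangle $X\times Y$ is a *piece* with conjunction $C$ and *address* $\omega$ if

- every $\beta\in Y$ has $\beta_I=\omega$, and $\beta_{E\setminus I}$ is $\sqrt q$-spread when $\beta$ is uniform in $Y$;
- every $\alpha\in X$ has $\alpha\circ\omega=\zeta$, and $X$ has density at least $2^{-3n}$.

A piece is *open* if its conjunction is open.

**Lemma 5.1.** *Let $B$ be a piece with conjunction $C$. There are a number $\lambda>0$ and a polynomial $\phi$ of degree at most $D$ such that, on $\{0,1\}^E$,*

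$$\tfrac23\lambda C\le F_B\le\tfrac43\lambda C\qquad\text{and}\qquad|F_B-C\phi|\le\tfrac\theta2F_B.$$

*Proof.* Apply Lemma 2.4 with $J=E\setminus I$ and $\kappa=\sqrt q$. By (4), $\sigma\le q^{-1/8}\le1/7$. Bayes' rule gives $F_B=\lambda C(1+\sum_jh_j)$, where $\lambda$ is $2^{|I|}$ times the density of $B$. This proves the first assertion. Put $\phi=\lambda(1+\sum_{j\le D}h_j)$. Then $|F_B-C\phi|\le\lambda C\sigma^D/3\le\theta F_B/2$. $\square$

**Lemma 5.2.** *Every rectangle $X\times Y$ can be partitioned into pieces and a remainder $B_0$ with $F_{B_0}\le\theta/2$ everywhere. The set of tables of each piece can be required to have density at least $2^{-2n}$.*

*Proof.* Start with $Y'=Y$. While $Y'$ is nonempty, apply Lemma 2.3 to a uniform element of $Y'$, with $\kappa=\sqrt q$, to obtain $I$ and $\omega$. If $|I|\le D$, remove the part $\{\beta\in Y':\beta_I=\omega\}$ from $Y'$ and continue. If $|I|>D$, stop. In that case a fraction at least $q^{-|I|/2}$ of $Y'$ lies in a set of density $q^{-|I|}$. So the final set $Y'$ has density at most $q^{-D/2}$.

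For each removed part, partition $X$ according to the value $\zeta=\alpha\circ\omega$. Each class of density at least $2^{-2n}$ forms a piece with that part. Let $B_0$ consist of all other pairs of $X\times Y$.

Condition on $\alpha\circ\beta=z$. The probability that $\beta$ lies in the final set $Y'$ is at most $q^{-D/2}$. If $\beta$ lies in a removed part, then the only class that can contain $\alpha$ is the one with $\zeta=z_I$. If this class was discarded, its conditional probability is at most $2^n2^{-2n}$. Thus $F_{B_0}(z)\le\theta^4+2^{-n}\le\theta/2$, by (4). $\square$

We fix one such partition for each rectangle, and speak of *the pieces* of the rectangle.

**Lemma 5.3.** *Every rectangle $B$ satisfies $\Phi(F_B)\ge-2\theta-L^{-m}$. If none of its pieces is open, then $\Phi(F_B)\ge-2\theta$.*

*Proof.* Consider one piece $B'$, with conjunction $C$, and put $F=F_{B'}$. Let $i_0$ be the last stage that $C$ sees, with $i_0=0$ if it sees none.

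Suppose first that $i\le i_0$, and let $\phi$ be as in Lemma 5.1. Expanding $C\phi$ gives monomials of degree at most $2D$, each containing a variable that is late for stage $i$. Lemma 4.2 gives $\nu_i(C\phi)=0$. Therefore

$$\sum_{i\le i_0}L^{1-i}\nu_i(F)\ge-\tfrac\theta2\Psi(F).\tag{9}$$

Now suppose that $i>i_0$. Since $F\ge0$, we have $\nu_i(F)\ge\mu_{i,1}(F)-\eta\bar\mu_i(F)$. If $i<m$, Lemmas 5.1 and 4.3 give

$$\eta\bar\mu_i(F)\le\tfrac43\eta\lambda\,\bar\mu_i(C)\le\tfrac83\eta\lambda\,\mu_{i+1,1}(C)\le4\eta\,\mu_{i+1,1}(F)\le L^{-1}\mu_{i+1,1}(F).$$

The sum over these stages telescopes. For $i_0<m$ we obtain

$$\sum_{i>i_0}L^{1-i}\nu_i(F)\ge-L^{-m}\bar\mu_m(F).\tag{10}$$

If the piece is not open, then $i_0=m$ or $\bar\mu_m(F)=0$. In both cases the left side of (10) is nonnegative.

Add (9) and (10) over all the pieces. Their functions $F$ sum to at most 1, and $\Psi(1)\le2$. The pieces therefore contribute at least $-\theta-L^{-m}$, and at least $-\theta$ if none is open. By (8) and Lemma 5.2, the remainder contributes at least $-\theta$. $\square$

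### 5.2 Rectangles shared by many levels

A *rectangle of $M$* is the product $\mathcal B=\mathcal X\times\mathcal Y$ of a set of rows and a set of columns. For levels $k$ and $x$, it determines the rectangle

$$\mathcal B^{k,x}=\{\alpha:(k,\alpha)\in\mathcal X\}\times\{\beta:(x,\beta)\in\mathcal Y\}.$$

**Lemma 5.4.** *Let $\mathcal B$ be a rectangle of $M$ on which all entries are at least $N$. Then $\mathcal B^{k,k}$ has an open piece for at most $n^{6D}$ levels $k$.*

*Proof.* Fix an open conjunction $C=C_{I,\zeta}$. Fix also a value for digit $j$ for each comparator $j$ that meets $I$. Let $\mathcal L$ be the set of levels $x$ with these digits for which $\mathcal B^{x,x}$ has a piece with conjunction $C$. It suffices to prove that $|\mathcal L|\le n^{4|I|}$, since

$$\sum_{j\le D}\binom nj2^j2^jn^{4j}\le(1+4n^5)^D\le n^{6D}.$$

Suppose that $|\mathcal L|>n^{4|I|}$. For each $x\in\mathcal L$, choose such a piece $X_x\times Y_x$, with address $\omega^x$. Apply Lemma 2.3 to $\omega^x$, with $x$ uniform in $\mathcal L$ and $\kappa=n^4$. We obtain $I_0\subseteq I$ and $\mathcal L'\subseteq\mathcal L$ with $|\mathcal L'|\ge2$. The addresses of the levels in $\mathcal L'$ agree on $I_0$, and the address of a uniform level in $\mathcal L'$ is $n^4$-spread on $I\setminus I_0$.

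Let $k$ be the smallest level in $\mathcal L'$, and now take $x$ uniform in $\mathcal L'\setminus\{k\}$. This at most doubles all probabilities, so $\omega^x$ is $(n^4/2)$-spread on $I\setminus I_0$. Take $\alpha$ independently and uniformly in $X_k$. The equality $\alpha\circ\omega^x=\zeta$ always holds on $I_0$. By Lemma 2.4, it holds on $I\setminus I_0$ with probability at least $2^{-D-1}$.

Hence there is a level $x>k$ in $\mathcal L$ for which

$$X'=\{\alpha\in X_k:\ \alpha\circ\omega^x=\zeta\}$$

has density at least $2^{-2n-D-1}\ge2^{-3n}$. Then $X'\times Y_x$ is a piece with conjunction $C$, and it is contained in $\mathcal B^{k,x}$.

Lemma 4.4 gives a vector $z$ with $C(z)=1$ and $V(z;k,x)=0$. By Lemma 5.1, the piece $X'\times Y_x$ contains a pair with $\alpha\circ\beta=z$. The corresponding entry of $M$ lies in $\mathcal B$ and equals $x-k-\gamma<N$, a contradiction. $\square$

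### 5.3 Proof of Theorem 3.2

Suppose that $M$ is a sum of at most $2N^{1-\delta}$ nonzero nonnegative matrices of rank one. By (7), we can scale the two factors of each term so that their entries are at most $N^{2g+7}$. Round these entries down to integer multiples of $N^{-3g-9}$. This decreases each entry of each term by at most $2N^{-g-2}$.

Each rounded entry has $O(L)$ binary digits. Expanding both factors in binary, we obtain

$$M=\sum_{j=1}^{r'}\lambda_j\mathbf 1_{\mathcal B_j}+M_0,\qquad0\le M_0\le4\gamma/N,\tag{11}$$

where the $\mathcal B_j$ are nonempty rectangles of $M$, $0<\lambda_j\le N^{4g+14}$, and $r'=O(L^2N^{1-\delta})<N^{1-\delta/2}$.

Call $j$ *heavy* if $\lambda_j\ge N$. Lemma 5.4 applies to $\mathcal B_j$ for every heavy $j$. By (3), $r'n^{6D}<N$. So there is a level $k$ such that $\mathcal B_j^{k,k}$ has no open piece for any heavy $j$.

Restrict (11) to the rows and columns of level $k$, and average over the pairs with $\alpha\circ\beta=z$. This gives

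$$V(z;k,k)-\gamma=\sum_j\lambda_jF_{\mathcal B_j^{k,k}}(z)+F_0(z),\qquad0\le F_0\le4\gamma/N.$$

Apply $\Phi$. By (8), the left side gives at most $-\gamma/2$. On the right side we use Lemma 5.3, in which the loss $L^{-m}$ occurs only for terms with $\lambda_j<N$. Using (3), (4) and $r'\le N$, the right side gives at least

$$-2\theta r'N^{4g+14}-L^{-m}r'N-\frac{8\gamma}N\ \ge\ -\frac{11\gamma}N.$$

This is a contradiction for $N>22$. Theorem 3.2, and with it Theorem 1.1, is proved. $\square$

## 6 Two integer variables

We now prove Theorem 1.3. Two independent copies of (5) have mixed integer hull $P_I\times P_I$. Let $R$ be a relaxation with one integer variable and size $r\le N^{1-\delta}/4$, given by $W$, $\xi$ and $\pi=(\pi_1,\pi_2)$. Suppose that its gap is less than $1/(2\gamma)$.

Taking unit vectors as costs shows that $R$ lies in the nonnegative orthant. Moreover, for $c\in\Gamma$ and $i\in\{1,2\}$, the function $\xi$ takes no integer value on the convex set $\{y\in W:c\,\pi_i(y)<2\gamma\}$. Hence there is an integer $\kappa_i(c)$ such that $\kappa_i(c)<\xi<\kappa_i(c)+1$ on this set. We choose it arbitrarily if the set is empty.

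For a subfamily $\Gamma'$ of $\Gamma$, let $\mathrm{rk}\,\Gamma'$ be the nonnegative rank of the corresponding rows of $M$. This function is subadditive. Put $r_1=r+d+3$. Since $d$ is polynomial in $L$, Theorem 3.2 gives $\mathrm{rk}\,\Gamma>4r_1$.

**Claim 1:** For every integer $t$, either $\mathrm{rk}\{c:\kappa_1(c)<t\}\le r_1$ or $\mathrm{rk}\{c:\kappa_2(c)\ge t\}\le r_1$. The same holds with the two copies exchanged.

Write each pair $(s^1,s^2)$ of $0,1$ points of $P$ as $\lambda\pi(y^+)+(1-\lambda)\pi(y^-)$ with $0\le\lambda\le1$. Here $y^+$ is a convex combination of points of $W$ where $\xi$ is an integer at least $t$, and $y^-$ is a convex combination of points of $W$ where $\xi$ is an integer at most $t-1$. A term with weight zero is omitted.

Suppose that for each $s^1$ there is an $s^2$ for which $\lambda\ge1/2$. With this choice,

$$cs^1-\gamma=\lambda\big(c\,\pi_1(y^+)-2\gamma\big)+(1-\lambda)\,c\,\pi_1(y^-)+(2\lambda-1)\gamma.$$

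If $\kappa_1(c)<t$, the inequality $c\,\pi_1(y)\ge2\gamma$ is valid for $W\cap\{\xi\ge t\}$. On these rows, the first term has nonnegative rank at most $r+2$, by Lemma 2.1. The second has nonnegative rank at most $d$, because $c$ and $\pi_1(y^-)$ are nonnegative. The third has nonnegative rank at most 1. This gives the first alternative.

Otherwise, there is an $s^1$ such that $1-\lambda>1/2$ for every $s^2$. The same argument, applied to the second copy and to $W\cap\{\xi\le t\}$, gives the second alternative.

**Claim 2:** For every integer $t$ and $i\in\{1,2\}$, we have $\mathrm{rk}\{c:\kappa_i(c)=t-1\}\le2r_1$.

For these costs, $c\,\pi_i(y)\ge2\gamma$ is valid for both $W\cap\{\xi\le t-1\}$ and $W\cap\{\xi\ge t\}$. Fix the point of the other copy and use the same representation of each pair. Then

$$cs^i-\gamma=\lambda\big(c\,\pi_i(y^+)-2\gamma\big)+(1-\lambda)\big(c\,\pi_i(y^-)-2\gamma\big)+\gamma,$$

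and Lemma 2.1 gives the bound $2(r+2)+1\le2r_1$.

Since $\Gamma$ is finite, there is a smallest integer $t$ such that $\mathrm{rk}\{c:\kappa_i(c)<t\}>r_1$ for some $i$. By symmetry, assume that $i=1$. Partition $\Gamma$ according to whether $\kappa_2(c)<t-1$, $\kappa_2(c)=t-1$ or $\kappa_2(c)\ge t$. By the minimality of $t$, Claim 2 and Claim 1 respectively, the three parts have nonnegative rank at most $r_1$, $2r_1$ and $r_1$. Thus $\mathrm{rk}\,\Gamma\le4r_1$, a contradiction. $\square$
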